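\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\pref}{\succsim}
\newcommand{\dom}{\trianglerighteq}

\title{Temporary Exchange under the Responsive Set Extension:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider housing markets in which each agent has one weak order over the houses she may receive and another over the possible tenants of her own house. Aziz and Lee gave a class of polynomial-time algorithms whose possible outputs are exactly the allocations that are individually rational and Pareto optimal with respect to the responsive set extension. We give a short, self-contained proof that such a class exists. Our algorithms go through a fixed list of agent--house pairs and, for each pair, carry out a weakly improving trading cycle through it if there is one. The only subroutine is a path search in a directed graph.
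\end{abstract}

\section{Introduction}

In the housing market of \citet{ShSc74}, each agent owns one house and judges an exchange by the house she receives. When houses are only lent, an owner may also care about who moves into hers. \citet{AzLe18} call this the \emph{temporary exchange problem}, and \citet{LeTo18} study it under the name of service exchange.

For arbitrary weak orders over house--tenant pairs, finding a Pareto optimal allocation is NP-hard \citep{AzLe18}. The central positive result of Aziz and Lee concerns agents who rank houses and tenants separately. Under the \emph{responsive set extension}, one outcome is at least as good as another if it is at least as good in both respects. Their Proposition~6 states that an allocation that is individually rational and Pareto optimal in this sense can be found in polynomial time. Their abstract and introduction add that their class of algorithms can return every such allocation.

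Their proof has two layers. An auxiliary problem with sets of acceptable houses and tenants is first reduced to bipartite perfect matching. It is then used as an oracle in an adaptation of the Preference Refinement Algorithm of \citet{ABH13}. That algorithm tentatively shrinks the acceptable sets, accepts or rejects each change, and continues until all $2n$ sets are saturated.

Two other standard approaches also apply. One turns ranks into weights and relies on an algorithm for optimal weighted matching \citep{Kuhn55}. The other uses improvement cycles, which are known from house allocation \citep{ACMM04} and, closest to our setting, from two-sided matching with ties \citep{ErEr17}. There one singles out the cycles that contain a strict improvement, shows that their absence characterizes Pareto optimality, and bounds the number of times that such a cycle can be carried out.

\paragraph{Contributions}

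We prove both parts of the result of Aziz and Lee, for arbitrary weak orders over houses and over tenants, without invoking any earlier theorem. The algorithm is a single loop over a fixed list, and it carries only the current allocation from one step to the next. The proof needs no auxiliary problem, no modified preferences and no matching algorithm. It also needs no measure of progress, and it never distinguishes a strict preference from a tie.

The ingredients are not new. Agents and houses point to each other as in Gale's Top Trading Cycles algorithm \citep{ShSc74}. If each house is given its owner's ranking of tenants, our cycles are the Pareto improvement cycles of \citet{ErEr17}, without the requirement of a strict gain. Lemma~\ref{lem:cycle} is the usual decomposition of an improvement into cycles.

The simplification comes from the observation that \emph{it is enough to try each pair once}. If an allocation $q$ is at least as good as the output, then each pair of $q$ was attainable when its turn came, and so it was formed at that moment. Nobody has lost anything since, so the output is at least as good as $q$.

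\section{Temporary Exchange Problem}

An instance with separate preferences over houses and tenants consists of the following.
\begin{itemize}
\item A set of agents $N=\{1,\ldots,n\}$ and a set of houses $H=\{h_1,\ldots,h_n\}$.
\item The endowment $e$, where $e(i)=h_i$ is the house that agent $i$ owns.
\item For each agent $i$, a weak order $\pref_i^H$ on $H$ and a weak order $\pref_i^N$ on $N$.
\end{itemize}

An \emph{allocation} is a bijection $p\colon N\to H$. Agent $i$ occupies $p(i)$, and the \emph{tenant} of a house $h$ is $p^{-1}(h)$. The order $\pref_i^N$ ranks the possible tenants of $h_i$. These include $i$ herself, who is the tenant of $h_i$ under $e$.

\section{Properties of allocations}

Under the responsive set extension, agent $i$ weakly prefers allocation $q$ to allocation $p$ if
\begin{equation}\label{eq:rs}
q(i)\pref_i^H p(i)\quad\text{and}\quad q^{-1}(h_i)\pref_i^N p^{-1}(h_i).
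\end{equation}
We write $q\dom p$ if \eqref{eq:rs} holds for every $i\in N$. The relation $\dom$ is reflexive and transitive.

An allocation $p$ is \emph{RS-IR} (individually rational for this extension) if $p\dom e$.

An allocation $p$ is \emph{RS-PO} (Pareto optimal for this extension) if no allocation is weakly preferred to $p$ by all agents and strictly preferred by some agent. Equivalently, $q\dom p$ implies $p\dom q$ for every allocation $q$.

\section{Pareto optimality}

\subsection{Trading along a list}

For an allocation $p$, let $G(p)$ be the following directed graph on $N\cup H$. Each house points to its tenant, and agent $i$ points to house $h_j$ if
\begin{equation}\label{eq:arc}
h_j\pref_i^H p(i)\quad\text{and}\quad i\pref_j^N p^{-1}(h_j).
\end{equation}
In words, both $i$ and the owner $j$ would agree to $i$ moving into $h_j$.

All cycles are simple and directed, and $i\to p(i)\to i$ counts as a cycle. To \emph{trade} along a cycle is to give each agent on it the house that follows her. This permutes the houses on the cycle among their tenants, so the result is an allocation $p'$. Every new pair satisfies \eqref{eq:arc} and nothing else changes, so $p'\dom p$.

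\begin{algorithm}[ht]
\caption{Trading along a list}\label{alg:list}
\begin{algorithmic}[1]
\REQUIRE An instance, and a list $L$ in which each pair of $N\times H$ occurs once or twice.
\ENSURE An RS-IR and RS-PO allocation.
\STATE $p\leftarrow e$
\FOR{each entry $(i,h)$ of $L$, in order}
\IF{some cycle of $G(p)$ contains the arc $i\to h$}
\STATE update $p$ by trading along any such cycle
\ENDIF
\ENDFOR
\RETURN $p$
\end{algorithmic}
\end{algorithm}

The choices of the list and of the cycles make Algorithm~\ref{alg:list} a class of algorithms.

\begin{proposition}\label{prop:main}
For arbitrary weak orders over houses and over tenants, Algorithm~\ref{alg:list} can be implemented in $O(n^4)$ time, and every execution returns an RS-IR and RS-PO allocation. Conversely, every RS-IR and RS-PO allocation is returned by some execution.
\end{proposition}

The proof uses one fact about the graph.

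\begin{lemma}\label{lem:cycle}
If $q\dom p$, then each agent lies on a cycle of $G(p)$ on which every agent $k$ is followed by $q(k)$.
\end{lemma}

\begin{proof}
Let $q(k)=h_j$. Since $q\dom p$, we have $h_j\pref_k^H p(k)$ and $k\pref_j^N p^{-1}(h_j)$, so $k\to q(k)$ is an arc. The arcs $k\to q(k)$ and $h\to p^{-1}(h)$ together define a permutation of $N\cup H$. Take the cycle of this permutation that contains the given agent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Running time.} There are at most $2n^2$ steps. Each builds $G(p)$, checks for the arc $i\to h$, and searches for a path from $h$ to $i$. This takes $O(n^2)$ time per step.

\emph{The output is RS-IR and RS-PO.} Let $r$ be the output. By transitivity, $r\dom p$ for every allocation $p$ held during the execution. In particular $r\dom e$.

Suppose that $q\dom r$. Fix an agent $i$ and let $h_j=q(i)$. When the entry $(i,h_j)$ is reached, the current allocation $p$ satisfies $q\dom r\dom p$. By Lemma~\ref{lem:cycle} the test succeeds, so $i$ occupies $h_j$ after this step, whichever cycle is used. Comparing $r$ with the allocation held at that moment gives
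\[
r(i)\pref_i^H h_j=q(i)
\quad\text{and}\quad
r^{-1}(h_j)\pref_j^N i=q^{-1}(h_j).
\]
As $i$ ranges over $N$, so does $j$. Hence $r\dom q$, and $r$ is RS-PO.

\emph{Every RS-IR and RS-PO allocation $t$ can be returned.} Let $T$ be the list $(1,t(1)),\ldots,(n,t(n))$. Whenever $t\dom p$, going through $T$ can turn $p$ into $t$. Indeed, at each step use the cycle given by Lemma~\ref{lem:cycle} for $q=t$. This trade pairs the agents and houses on the cycle as in $t$ and changes nothing else. So $t\dom p$ remains true, and an agent $k$ who has received $t(k)$ keeps it.

Now let $L$ consist of $T$, then all other pairs, then $T$ again. Since $t\dom e$, the first copy of $T$ turns $e$ into $t$. The other pairs lead to some $p\dom t$. Since $t$ is RS-PO, we also have $t\dom p$, so the second copy of $T$ restores $t$.
\end{proof}

\subsection{Remarks}

The choice of the list is by itself enough to reach every RS-IR and RS-PO allocation. Fix the path search to be a depth-first search from $h$ in which each agent tries her arcs in the order of their first occurrence in $L$. The algorithm is then deterministic once $L$ is given. For the list built from $t$ above, during either copy of $T$, each agent $k$ has the arc $k\to t(k)$ and tries it first. The search therefore finds exactly the cycle used in the proof.

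The proof uses only that $\pref_i^H$ and $\pref_i^N$ are reflexive and transitive. Proposition~\ref{prop:main} therefore also holds for preorders given by their comparison tables, where an agent may be unable to compare some houses or some tenants.

\section{Conclusions}

When agents rank houses and tenants separately, trying each agent--house pair once yields an RS-IR and RS-PO allocation. A suitable list with $n$ repeated entries yields any prescribed allocation of this kind. The argument depends on the responsive set extension, under which a weak improvement can be checked one pair at a time. It does not cover general preferences over house--tenant pairs. We have aimed at simplicity and have not tried to optimize the running time.

\end{document}
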